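# The Fenchel-Moreau theorem for convex operators and the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Koshi, Lai and Komuro [11] proved a Fenchel-Moreau theorem for convex operators $F$ from the real line into the set $P(\Omega)$ of measurable functions with values in $\mathbb R\cup\{+\infty\}$. Assuming only that $F(x_0)$ is finite for one $x_0$, they represent $F$ by convex functions $f_t$ $(t\in\Omega)$. They show that $F^{**}$ and $F$ agree at a measurable function $\xi$ exactly when almost every $f_t$ is lower semi-continuous at $\xi(t)$.

Komuro [8], [9], [10] treated finite-dimensional domains and pursued the existence of such representations. As far as we know, that problem has remained open for general domains. The infinite-dimensional theorems of Kusraev and Kutateladze [13, Chapter 4] and of Drapeau, Jamneshan and Kupper [4] are stated in terms of semi-continuity of the operator itself, and do not settle it.

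We show that the theorem of [11] extends to a normed space $X$, for all such $F$ and all complete finite measure spaces, if and only if the Hamel dimension of $X$ is at most $\aleph_1$ (Theorems 1 and 4). By the extension we mean the existence of a representation with $F^{**}(\xi)(t)=f_t^{**}(\xi(t))$ a.e., where the dual variables are the linear operators order bounded on the unit ball. The semi-continuity criterion follows under the same properness proviso as for scalar functions. Thus, for an infinite-dimensional separable Banach space, the extension is equivalent to the continuum hypothesis. For operators with an affine minorant, continuous or not, it holds on every normed space.

We also take all linear operators as dual variables, with $\xi$ of finite rank. The corresponding extension is true in countable dimension and independent of ZFC in dimension $\aleph_1$. It is false in every larger dimension, even for non-negative operators that equal their biconjugates (Theorems 2, 3 and 5).

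Liftings were applied to convex integrands by Levin [15], and the case of Theorem 1 with a minorant combines this method with the classical Lipschitz regularization. The main new points are the exact bound $\aleph_1$ and the duality with all linear operators. The combinatorial ideas in Lemmas 2 and 6 (i) go back to Sierpiński and Kuratowski (see [12]), and that in Theorem 5 to Devlin and Shelah [3].

**2. Preliminary lemmas**

We work in ZFC. Let $X\neq\{0\}$ be a real vector space with Hamel basis $B$, and put $\dim X=|B|$. The letter $J$ denotes a non-empty finite subset of $B$, and $E_J$ its span.

Let $(\Omega,\Sigma,\mu)$ be a complete finite measure space with $\mu(\Omega)>0$. We write $S(\Omega)$, $P(\Omega)$ and $U(\Omega)$ for the measurable functions, modulo null sets, with values in $\mathbb R$, $(-\infty,+\infty]$ and $[-\infty,+\infty]$ respectively. Every family in $U(\Omega)$ has a supremum $\bigvee$ and an infimum $\bigwedge$, each given by a countable subfamily.

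A *convex operator* is a map $F:X\to P(\Omega)$ such that
$$F(\lambda x+(1-\lambda)y)\le\lambda F(x)+(1-\lambda)F(y)\qquad(x,y\in X,\ 0<\lambda<1)$$
and $F(x_0)\in S(\Omega)$ for some $x_0$. A *representation* of $F$ is a family $f$ of convex functions $f_t:X\to(-\infty,+\infty]$ such that, for each $x$, we have $f_t(x)=F(x)(t)$ a.e. It suffices to define $f_t$ for almost all $t$, since we may put $f_t=0$ otherwise.

Let $L(X,S(\Omega))$ be the space of all linear operators $T:X\to S(\Omega)$. By choosing finite versions of $Te$ for $e\in B$, we obtain linear functionals $T_t$ with $T_t(x)=(Tx)(t)$ a.e. for each $x$. We say that $F$ has an *affine minorant* if there are such a $T$ and $b\in S(\Omega)$ with $Tx+b\le F(x)$ for all $x$.

By the lifting theorem [7], there is a Boolean homomorphism $\rho:\Sigma\to\Sigma$ which sends null sets to $\emptyset$, satisfies $\rho(\Omega)=\Omega$, and changes each set only by a null set. For each $t$, the family $\{A\in\Sigma: t\in\rho(A)\}$ is an ultrafilter of $\Sigma$ containing no null set. For $h\in U(\Omega)$, let $\hat h(t)$ be the limit of $h$ along this ultrafilter. Considering the sets $\{h>r\}$ with $r$ rational, we see that $\hat h=h$ a.e. An inequality valid a.e. passes to the limit at *every* $t$.

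Hence, for a convex operator $F$, each function
$$\phi_t(x)=\widehat{F(x)}(t)$$
has a convex epigraph, and $\phi_t(x)=F(x)(t)$ a.e. for each $x$. However, $\phi_t$ may take the value $-\infty$.

LEMMA 1. *If $E\subset X$ is a finite-dimensional subspace, then $\phi_t>-\infty$ on $E$ for a.e. $t$.*

PROOF. Fix a norm on $E$. It is enough to find $c\in S(\Omega)$ with $F(x)\ge-c(1+\|x\|)$ for all $x\in E$. By exhaustion, it is enough to do this on some subset of positive measure of a given set $A$ of positive measure.

This is trivial if $F(x)=+\infty$ a.e. on $A$ for every $x\in E$. Otherwise choose affinely independent $y_0,\dots,y_m\in E$, with $m$ maximal, such that all $F(y_i)$ are finite on a common set $A'\subset A$ of positive measure. Let $H$ be their affine hull, $z$ their barycenter, and $M=\max_iF(y_i)$. For $x\in E\setminus H$, maximality gives $F(x)=+\infty$ a.e. on $A'$.

Choose $r>0$ so that the points of $H$ within distance $r$ of $z$ lie in the convex hull of the $y_i$. For $x\in H$, put $\varepsilon=r/(1+\|x-z\|)$ and $y=z-\varepsilon(x-z)$. Then $F(y)\le M$ and $z=(y+\varepsilon x)/(1+\varepsilon)$. On $A'$ the functions $M$ and $F(z)$ are finite, and convexity gives
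$$F(x)\ge F(z)-r^{-1}(M-F(z))(1+\|x-z\|).$$
This is an estimate of the required form. ∎

Let $\kappa\ge\aleph_1$ be a cardinal such that every union of fewer than $\kappa$ null sets is null. The choice $\kappa=\aleph_1$ is always possible.

LEMMA 2. *Suppose that $\dim X\le\kappa$ and that a null set $N_J$ is given for each $J$. Then there are sets $B_t\subset B$ $(t\in\Omega)$ such that*

(i) *each $e\in B$ belongs to $B_t$ for a.e. $t$;*

(ii) *$t\notin N_J$ whenever $J\subset B_t$;*

(iii) *either $B_t=B$ or $|B_t|<|B|$.*

PROOF. Well-order $B$ in the order type of its cardinal. The set $M_e=\bigcup\{N_J:\max J\le e\}$ is a union of fewer than $\kappa$ null sets, and it increases with $e$. The initial segments $B_t=\{e:t\notin M_e\}$ have the three properties. ∎

We write $X_t$ for the span of $B_t$, and disregard the null set on which $B_t$ is empty. We call a representation *regular* if $f_t\ge\phi_t$ on $X$ for a.e. $t$.

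LEMMA 3. *If $\dim X\le\kappa$, or if $F$ has an affine minorant, then $F$ has a regular representation.*

PROOF. In the first case, apply Lemma 2 to the exceptional sets given by Lemma 1 for the spaces $E_J$. Then $\phi_t>-\infty$ on $X_t$, and each $x$ lies in $X_t$ for a.e. $t$. Put $f_t=\phi_t$ on $X_t$ and $f_t=+\infty$ elsewhere. In the second case, put $f_t=\max(\phi_t,\,T_t+b(t))$. ∎

For a finite-dimensional space $E$, we regard a point $(\tau,b)$ of $Y=E^*\times[-\infty,+\infty)$ as the function $\tau+b$ on $E$.

LEMMA 4. *Every non-empty family $\mathcal A$ of measurable maps $\ell:\Omega\to Y$ has a countable subfamily $\mathcal A_0$ such that, for each $\ell\in\mathcal A$, we have $\ell_t\le\sup_{\ell'\in\mathcal A_0}\ell'_t$ on $E$ for a.e. $t$.*

PROOF. For each $V$ in a countable base of $Y$, choose a countable subfamily giving $\bigvee_{\ell\in\mathcal A}1_{\{\ell_t\in V\}}$. Let $\mathcal A_0$ be the union of these subfamilies. For $\ell\in\mathcal A$ and a.e. $t$, the point $\ell_t$ lies in the closure of $\{\ell'_t:\ell'\in\mathcal A_0\}$. The assertion follows because evaluation at any $x\in E$ is continuous on $Y$. ∎

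LEMMA 5. *Let $X$ be normed, and put $F_n(x)=\bigwedge_{y\in X}(F(y)+n\|x-y\|)$. For each $x\in X$ and $n\ge1$ there is $T\in L(X,S(\Omega))$ such that*
$$|Ty|\le n\|y\|,\qquad F_n(x)+T(y-x)\le F(y)\qquad(y\in X).$$

PROOF. We have $F_n(y)<+\infty$ a.e. and $F_n(y)\le F_n(y')+n\|y-y'\|$. Hence the set $A=\{F_n(y)>-\infty\}$ does not depend on $y$, up to a null set. Put $G=F_n$ on $A$ and $G=0$ elsewhere. Taking infima in the convexity inequality for $F$ shows that $G:X\to S(\Omega)$ is convex. Its directional derivative
$$p(y)=\bigwedge_{s>0}s^{-1}(G(x+sy)-G(x))$$
is sublinear and satisfies $|p(y)|\le n\|y\|$.

By the Hahn-Banach-Kantorovich theorem [13], a sublinear map into a Dedekind complete vector lattice dominates a linear one. Take a linear $T\le p$. Then $|Ty|\le n\|y\|$ and $T(y-x)\le G(y)-G(x)$. This gives the second inequality on $A$. Outside $A$ its left side is $-\infty$. ∎

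**3. Duality theorems**

We use the scalar Fenchel-Moreau theorem in the following form [16, Section 2.3]. Let $\psi$ be a convex function from a Hausdorff locally convex space into $(-\infty,+\infty]$. Suppose that $\psi(x)<+\infty$ or that $\psi$ has a continuous affine minorant. Then $\psi^{**}(x)=\psi(x)$ if and only if $\psi$ is lower semi-continuous at $x$.

First let $X$ be normed. Let $L_b(X,S(\Omega))$ consist of the linear operators $T$ for which there is $c\in S(\Omega)$ with $|Tx|\le c\|x\|$ for all $x$. For these operators we take $T_t(x)=\widehat{Tx}(t)$ where $\hat c(t)$ is finite, and $T_t=0$ elsewhere. Then $T_t\in X^*$. For a strongly measurable $\xi:\Omega\to X$, put $(T\xi)(t)=T_t(\xi(t))$. Approximation by simple functions shows that $T\xi\in S(\Omega)$ and that it does not depend on the lifting. Define
$$F^*(T)=\bigvee_{x\in X}(Tx-F(x)),\qquad F^{**}(\xi)=\bigvee_{T\in L_b(X,S(\Omega))}(T\xi-F^*(T)).$$

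THEOREM 1. *Let $F$ be a convex operator on a normed space $X$. Suppose that $\dim X\le\aleph_1$ or that $F$ has an affine minorant. Then $F$ has a regular representation, and every regular representation $f$ satisfies*
$$F^*(T)(t)=f_t^*(T_t)\quad\text{a.e.},\tag{1}$$
$$F^{**}(\xi)(t)=f_t^{**}(\xi(t))\quad\text{a.e.}\tag{2}$$
*for each $T\in L_b(X,S(\Omega))$ and each strongly measurable $\xi$.*

*Suppose in addition that $F^*(T)\in S(\Omega)$ for some such $T$, or that $f_t(\xi(t))<+\infty$ a.e. Then $F^{**}(\xi)(t)=f_t(\xi(t))$ a.e. if and only if $f_t$ is lower semi-continuous at $\xi(t)$ for a.e. $t$.*

PROOF. Existence is Lemma 3. Lifting the inequality $Tx-F(x)\le F^*(T)$ gives, outside one null set and for all $x$,
$$T_t(x)-f_t(x)\le T_t(x)-\phi_t(x)\le\widehat{F^*(T)}(t).$$
Thus $f_t^*(T_t)\le F^*(T)(t)$ a.e. The opposite inequality holds because countably many $x$ suffice in the definition of $F^*(T)$. This proves (1). Since countably many $T$ suffice in the definition of $F^{**}(\xi)$, it also proves the inequality $\le$ in (2).

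Put $f_{t,n}(x)=\inf_y(f_t(y)+n\|x-y\|)$. An affine minorant of $f_t$ whose linear part has norm at most $n$ lies below $f_{t,n}$. Hence $f_t^{**}\le\sup_nf_{t,n}$. Also, for each $x$ we have $f_{t,n}(x)\le F_n(x)(t)$ a.e., since countably many $y$ suffice in the definition of $F_n(x)$.

Choose a sequence $(x_j)$ whose closure contains $\xi(t)$ for a.e. $t$. Let $T$ be the operator of Lemma 5 for $x_j$ and $n$. Then $F^*(T)\le Tx_j-F_n(x_j)$, so that a.e.
$$F^{**}(\xi)(t)\ge F_n(x_j)(t)-n\|\xi(t)-x_j\|\ge f_{t,n}(\xi(t))-2n\|\xi(t)-x_j\|.$$
Taking the supremum over $j$ and then over $n$ proves (2). The last assertion follows from (1), (2) and the scalar theorem. ∎

For $X=\mathbb R$, every $f_t$ has an affine minorant, so the additional proviso is unnecessary. Moreover, $f_t^{**}$ is then determined for a.e. $t$ by the values of $f_t$ on $\mathbb Q\cup\{x_0\}$, so (2) holds for every representation. Thus Theorem 1 contains Theorems 2 and 3 of [11].

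Now let $X$ be any vector space, and admit all linear operators as dual variables. We say that $\xi:\Omega\to X$ is of *finite rank* if it is a measurable map into some $E_J$. For such $\xi$ and $T\in L(X,S(\Omega))$, the function $(T\xi)(t)=T_t(\xi(t))$ is well defined a.e. Put
$$F^{\sharp}(T)=\bigvee_{x\in X}(Tx-F(x)),\qquad F^{\sharp\sharp}(\xi)=\bigvee_{T\in L(X,S(\Omega))}(T\xi-F^{\sharp}(T)).$$
For a scalar function $\psi$, let $\psi^{\sharp\sharp}$ be the supremum of all its affine minorants. This is its biconjugate for the finest locally convex topology, to which semi-continuity refers in the next theorem.

THEOREM 2. *Let $F$ be a convex operator on $X$, where $\dim X\le\aleph_1$.*

(a) *$F$ has a representation $h$ such that $F^{\sharp\sharp}(\xi)(t)\le h_t^{\sharp\sharp}(\xi(t))$ a.e. for each $\xi$ of finite rank. In particular, $F^{\sharp\sharp}(x)=F(x)$ implies that $h_t$ is lower semi-continuous at $x$ for a.e. $t$.*

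(b) *Suppose that $\dim X\le\aleph_0$, or that $[0,1]$ is a union of $\aleph_1$ Lebesgue null sets. Then $F$ has a representation $f$ such that*
$$F^{\sharp\sharp}(\xi)(t)=f_t^{\sharp\sharp}(\xi(t))\quad\text{a.e.}\tag{3}$$
*for each $\xi$ of finite rank. If moreover $F$ has an affine minorant or $f_t(\xi(t))<+\infty$ a.e., then $F^{\sharp\sharp}(\xi)(t)=f_t(\xi(t))$ a.e. if and only if $f_t$ is lower semi-continuous at $\xi(t)$ for a.e. $t$.*

PROOF. (a) For every $T$, fix versions of the functions $T_t-F^\sharp(T)(t)$ on $X$. Apply Lemma 4 to their restrictions to $E_J$, and let $g^J_t$ be the supremum, on all of $X$, of the countable subfamily obtained. Then $F^{\sharp\sharp}(\xi)(t)=g^J_t(\xi(t))$ a.e. whenever $\xi$ takes values in $E_J$. Also, for any $J',J''$, we have $g_t^{J''}\le g_t^{J'}$ on $E_{J'}$ for a.e. $t$.

Choose a null set $N_J$ outside which $\phi_t>-\infty$ on $E_J$ and these inequalities hold for all $J',J''\subset J$. Take $B_t$ from Lemma 2, and put
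$$g_t=\sup_{J\subset B_t}g_t^J .$$
This function is either a supremum of affine functions or identically $-\infty$. Lemma 2 (ii), applied to unions of two finite sets, shows that $g_t=g^J_t$ on $E_J$ whenever $J\subset B_t$. Hence, by Lemma 2 (i),
$$F^{\sharp\sharp}(\xi)(t)=g_t(\xi(t))\quad\text{a.e.}\tag{4}$$
for each $\xi$ of finite rank.

Put $h_t=\max(\phi_t,g_t)$ on $X_t$ and $h_t=+\infty$ elsewhere. Since $F^{\sharp\sharp}(x)\le F(x)$, this is a representation of $F$. It satisfies $h_t^{\sharp\sharp}\ge g_t$, which proves (a).

(b) The last assertion follows from (3) and the scalar theorem. Indeed, if $F$ has an affine minorant, then (3) shows that almost every $f_t$ has one. It remains to prove (3).

*Suppose first that $B$ is countable.* We show that $f=h$ will do. Fix a countable base of each $E_J$, and choose a countable $Q\subset X$ with
$$\bigwedge_{x\in V}F(x)=\bigwedge_{x\in Q\cap V}F(x)$$
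for all members $V$ of these bases. The affine functions on $X$ form the Polish space $\mathbb R^B\times\mathbb R$. For rational $r$, the set
$$\Gamma_r=\{(t,\ell):\ \ell\le h_t\text{ on }Q,\ \ \ell(\xi(t))>r\}$$
is measurable for the product of $\Sigma$ and the Borel $\sigma$-algebra. Since $\mu$ is complete, its projection $\Omega_r$ is measurable, and it has a measurable selection $t\mapsto\ell_t$ on $\Omega_r$ [2, Theorems III.22 and III.23].

For $x\in V$ we have $F(x)(t)\ge\inf_V\ell_t$ a.e. on $\Omega_r$. Letting $V$ shrink to $x$ in a space $E_J$ containing $x$, we get $F(x)(t)\ge\ell_t(x)$ a.e. on $\Omega_r$. The linear parts of the $\ell_t$, extended by zero outside $\Omega_r$, therefore define an operator $T$ with $F^\sharp(T)(t)\le-\ell_t(0)$ a.e. on $\Omega_r$. Thus $F^{\sharp\sharp}(\xi)>r$ a.e. on $\Omega_r$. Every $t$ with $h_t^{\sharp\sharp}(\xi(t))>r$ lies in $\Omega_r$. Together with (a), this proves (3).

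*Suppose next that $|B|=\aleph_1$ and that the covering hypothesis holds.* We may treat the countably many atoms and the atomless part of $\Omega$ separately. On an atom, $F$ is a scalar convex function $\psi$, and $f_t=\psi$ satisfies (3).

So let $\Omega$ be atomless. It carries a uniformly distributed function with values in $[0,1]$, and hence is a union of null sets $Z_e$ $(e\in B)$. In the proof of (a), enlarge $N_{\{e\}}$ to contain $Z_e$. Then $B_t\neq B$ for every $t$, so $B_t$ is countable by Lemma 2 (iii). For each $t$, choose distinct $e_1,e_2,\dots\in B\setminus B_t$. We shall change $h_t$ only outside $X_t$. As long as convexity is kept, the result is still a representation.

If $g_t\not\equiv-\infty$, put
$$f_t(y)=h_t(y),\qquad f_t(y+se_1)=g_t(y)\qquad(y\in X_t,\ s>0),$$
and $f_t=+\infty$ elsewhere. This function is convex because $g_t\le h_t$. It dominates $g_t\circ\pi$, where $\pi$ is the coordinate projection onto $X_t$. Hence $f_t^{\sharp\sharp}\ge g_t$ on $X_t$. Letting $s\downarrow0$, we see that every affine minorant of $f_t$ lies below $g_t$ on $X_t$. So $f_t^{\sharp\sharp}=g_t$ on $X_t$.

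If $g_t\equiv-\infty$, put
$$f_t\Big(y+\sum_ns_ne_n\Big)=h_t(y)-\max\{n:s_n>0\}\qquad(y\in X_t,\ s_n\ge0),$$
where the sum is finite and $\max\emptyset=0$, and put $f_t=+\infty$ elsewhere. This function is convex, since the support of a proper convex combination of two non-negative sequences is the union of their supports. For almost every such $t$ we have $h_t(x_0)<+\infty$, and $f_t(x_0+se_n)=h_t(x_0)-n$ for all $n$ and all $s>0$. Thus $f_t$ has no affine minorant, and again $f_t^{\sharp\sharp}=g_t$.

Since $\xi(t)\in X_t$ a.e., (3) follows from (4). ∎

**4. Limits of the duality theorems**

An *obstruction* on $\Omega$ consists of non-empty index sets $A,C,D$, positive integers $k_d$ $(d\in D)$, and measurable sets $V_{ad}$ and $W_{cd}$ $(a\in A,\ c\in C,\ d\in D)$ with the following two properties.

(O1) For all $a$ and $c$, the function $m_{ac}=\bigvee_d k_d1_{V_{ad}\cap W_{cd}}$ belongs to $S(\Omega)$.

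(O2) Given any null sets $N_{ad}$ and $M_{cd}$, there are $a$, $c$ and $t$ such that
$$t\in(V_{ad}\setminus N_{ad})\cap(W_{cd}\setminus M_{cd})$$
for indices $d$ with arbitrarily large $k_d$.

The *size* of the obstruction is $|A|+|C|+|D|$.

Let $\Delta=\{0,1\}^{\mathbb N}$ carry the completed coin-tossing measure. As a measure space it is isomorphic to $[0,1]$. For a finite binary word $d$, let $[d]$ be the set of sequences beginning with $d$. Put $\mathfrak c=2^{\aleph_0}$. Let $\operatorname{non}(\mathcal N)$ be the least cardinality of a non-null subset of $\Delta$, and $\operatorname{cov}(\mathcal N)$ the least number of null sets covering $\Delta$.

LEMMA 6. (i) *The completed product of $\aleph_2$ copies of $\Delta$ carries an obstruction of size $\aleph_2$.*

(ii) *$\Delta$ carries an obstruction of size $2^{\mathfrak c}$.*

(iii) *If $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, then $\Delta$ carries an obstruction of size $\mathfrak c$.*

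PROOF. (i) Take disjoint sets $A$ and $C$ with $|A|=\aleph_1$ and $|C|=\aleph_2$, and let $\Omega=\Delta^{A\cup C}$. Let $D$ be the set of non-empty finite binary words, and $k_d$ the length of $d$. Put
$$V_{ad}=\{t:t_a\in[d]\},\qquad W_{cd}=\{t:t_c\in[d]\}.$$
Since $t_a\ne t_c$ a.e., (O1) holds.

Given null sets as in (O2), choose null sets $N_a\supset\bigcup_dN_{ad}$ and $M_c\supset\bigcup_dM_{cd}$ which depend only on countable sets of coordinates $I_a$ and $I_c$. Choose $c\in C\setminus\bigcup_aI_a$, and then $a\in A\setminus I_c$. Let $\sigma:\Omega\to\Omega$ replace the $c$-th coordinate by the $a$-th. Then $\sigma^{-1}(N_a)=N_a$, while $\sigma^{-1}(M_c)$ is obtained from $M_c$ by interchanging these two coordinates. Both sets are null. Hence some $t$ in the range of $\sigma$ lies outside $N_a\cup M_c$. Since $t_a=t_c$, this gives (O2).

(ii) Let $A$ be the set of Borel null subsets of $\Delta$, and $C$ the set of all maps $c:A\to\Delta$. Let $D$ consist of all maps $d:A\to\{0,1\}^k$ with $k\ge1$, and put $k_d=k$. Define $V_{ad}=[d(a)]$. Put $W_{cd}=\Delta$ if $c(a')\in[d(a')]$ for all $a'\in A$, and $W_{cd}=\emptyset$ otherwise. Each non-empty $V_{ad}\cap W_{cd}$ is the cylinder of length $k_d$ containing $c(a)$, so (O1) holds.

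Let null sets be given as in (O2). For each $a$, choose a compact set $K_0(a)\subset\Delta\setminus a$ of positive measure. Suppose that $K_{n-1}(a)$ has been chosen for all $a$. For each $a$, choose a word $d_n(a)$ of length $n$ such that $K_{n-1}(a)\cap[d_n(a)]$ has positive measure. This defines $d_n\in D$. Then choose compact sets of positive measure
$$K_n(a)\subset\big(K_{n-1}(a)\cap[d_n(a)]\big)\setminus N_{ad_n}.$$
Take $c(a)\in\bigcap_nK_n(a)$ for each $a$. This defines $c\in C$, and $W_{cd_n}=\Delta$ for all $n$. Finally choose $a\in A$ containing $\bigcup_nM_{cd_n}$. The point $t=c(a)$ lies outside $a$, and it satisfies (O2) with the indices $d_n$.

(iii) Let $A\subset\Delta$ be a non-null set of cardinality $\operatorname{non}(\mathcal N)$. Let $C=\Delta$, and take $D$ and $k_d$ as in (i). With addition modulo 2, put $V_{ad}=[d]+a$. Put $W_{cd}=\Delta$ if $c\in[d]$, and $W_{cd}=\emptyset$ otherwise. Then $m_{ac}$ is finite except at $a+c$, so (O1) holds.

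Put $N_a=\bigcup_dN_{ad}$ and $M_c=\bigcup_dM_{cd}$. By hypothesis there is $c\notin\bigcup_{a\in A}(N_a+a)$. As $A+c$ is not null, there is $a\in A$ with $a+c\notin M_c$. The point $t=a+c$ satisfies (O2). ∎

THEOREM 3. *Suppose that $\Omega$ carries an obstruction of size at most $\dim X$.*

(a) *There is a convex operator $F:X\to P(\Omega)$ with no representation. It maps a convex cone into $S(\Omega)$ and equals $+\infty$ outside this cone.*

(b) *There is a convex operator $G\ge0$, with $G^{\sharp\sharp}=G$ on $X$, which has the following property. For every representation $g$ of $G$ there is a point $x$ with $G(x)\in S(\Omega)$ such that, for a non-null set of $t$, the restriction of $g_t$ to some line through $x$ is not lower semi-continuous at $x$.*

PROOF. Choose distinct elements $u_a$, $w_c$, $v_d$ of $B$.

(a) Let $\alpha_{ad}$ equal $-k_d$ on $V_{ad}$ and $k_d$ elsewhere. Let $\beta_{cd}$ equal $-k_d$ on $W_{cd}$ and $k_d$ elsewhere. Define
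$$F(x)=\bigwedge\Big(\sum p_{ad}\alpha_{ad}+\sum q_{cd}\beta_{cd}\Big),\tag{5}$$
where the infimum is over all finite expansions
$$x=\sum p_{ad}(u_a+v_d)+\sum q_{cd}(w_c-v_d),\qquad p_{ad},q_{cd}\ge0,$$
and $F(x)=+\infty$ if there is none. We claim that $F(x)>-\infty$ a.e.

Fix an expansion, and put $p_d=\sum_ap_{ad}$ and $q_d=\sum_cq_{cd}$. The coordinates of $x$ at $u_a$, $w_c$, $v_d$ are
$$x_a=\sum_dp_{ad},\qquad x_c=\sum_dq_{cd},\qquad x_d=p_d-q_d.$$
So only indices in the finite sets $A_0=\{a:x_a>0\}$ and $C_0=\{c:x_c>0\}$ occur. Let $m$ be the maximum of the $m_{ac}$ over $A_0\times C_0$, with $m=0$ if this set is empty.

Consider the terms of (5) with a given index $d$, at almost every $t$. If $k_d\le m(t)$, their sum is at least $-m(t)(p_d+q_d)$. If $k_d>m(t)$, then either $t\notin V_{ad}$ for all $a\in A_0$, or $t\notin W_{cd}$ for all $c\in C_0$. In this case their sum is at least $-k_d|p_d-q_d|$. Summing over $d$ gives a bound independent of the expansion:
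$$F(x)\ge-m\Big(\sum_ax_a+\sum_cx_c\Big)-\sum_dk_d|x_d|.$$
This proves the claim. Convex combinations of expansions are expansions, and $F(0)=0$. Hence $F$ is a convex operator of the stated kind.

Suppose that $f$ represents $F$. Outside suitable null sets $N_{ad}$ and $M_{cd}$ we have $f_t(u_a+v_d)\le\alpha_{ad}(t)$ and $f_t(w_c-v_d)\le\beta_{cd}(t)$ respectively. For the $a$, $c$, $t$ given by (O2),
$$f_t\Big(\frac{u_a+w_c}2\Big)\le\frac12f_t(u_a+v_d)+\frac12f_t(w_c-v_d)\le-k_d$$
with $k_d$ arbitrarily large. This contradicts $f_t>-\infty$.

(b) Let $\mathcal T$ be the set of $T\in L(X,S(\Omega))$ such that, for all $a,c,d$,
$$Tu_a\le1,\qquad T(u_a+v_d)\le0\ \text{ on }V_{ad},\qquad T(k_d^{-1}w_c-v_d)\le0\ \text{ on }W_{cd}.$$
Put $G(x)=\bigvee_{T\in\mathcal T}Tx$. Since $0\in\mathcal T$, this is a non-negative convex operator with $G(0)=0$. Since $G^\sharp(T)\le0$ for $T\in\mathcal T$, we have $G^{\sharp\sharp}=G$.

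For a fixed $a$, define $T$ by
$$Tu_a=1,\qquad Tv_d=-1_{V_{ad}},\qquad Tw_c=-m_{ac},$$
and by $0$ on the rest of $B$. By (O1), $T\in\mathcal T$. Hence $G(u_a/2)=1/2$ for every $a$.

Suppose that $g$ represents $G$ and that none of the points $u_a/2$ has the asserted property. Choose null sets $N_{ad}$ outside which $g_t$ is lower semi-continuous at $u_a/2$ along every line, $g_t(u_a/2)=1/2$, and $g_t(u_a+v_d)\le0$ if $t\in V_{ad}$. Choose null sets $M_{cd}$ outside which $g_t(k_d^{-1}w_c-v_d)\le0$ if $t\in W_{cd}$. For the $a$, $c$, $t$ given by (O2), convexity yields
$$g_t\Big(\frac{u_a}2+\frac{w_c}{2k_d}\Big)\le0$$
with $k_d$ arbitrarily large. This contradicts lower semi-continuity at $u_a/2$ in the direction $w_c$. ∎

The operator $G$ does have representations, by Lemma 3. What fails in (b) is the semi-continuity criterion itself.

In the next theorem, "every convex operator" refers to all complete finite measure spaces $\Omega$.

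THEOREM 4. (a) *Every convex operator on $X$ has a representation if and only if $\dim X\le\aleph_1$. If $X$ is normed, the same condition is necessary and sufficient for every convex operator to have a representation satisfying* (2).

(b) *For an infinite-dimensional separable Banach space $X$, each of the following statements is equivalent to the continuum hypothesis:*

(i) *every convex operator on $X$ has a representation;*

(ii) *every convex operator on $X$ has a representation satisfying* (2);

(iii) *every convex operator on $X$ has a representation satisfying* (3);

(iv) *every non-negative convex operator on $X$ has a representation satisfying* (3).

PROOF. Sufficiency in (a) is Lemma 3 and Theorem 1. Necessity follows from Lemma 6 (i) and Theorem 3 (a).

In (b) we have $\dim X=\mathfrak c$ by [14], so (a) settles (i) and (ii). If $\mathfrak c=\aleph_1$, then $[0,1]$ is a union of $\aleph_1$ points, and Theorem 2 (b) gives (iii) and (iv). If $\mathfrak c\ge\aleph_2$, take the operator $G$ given by Lemma 6 (i) and Theorem 3 (b). For a representation $g$ satisfying (3) and any $x$, we would have $g_t^{\sharp\sharp}(x)=g_t(x)$ a.e. Then almost every $g_t$ would be lower semi-continuous at $x$ along all lines, which is impossible. So (iii) and (iv) fail. ∎

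For Lebesgue measure on $[0,1]$, Lemma 6 (ii) and Theorem 3 give counterexamples in ZFC whenever $\dim X\ge2^{\mathfrak c}$. With $\Omega$ restricted to this measure space, statements (i)–(iv) remain independent of ZFC. They hold under the continuum hypothesis. By Lemma 6 (iii) they fail when $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, which is the case in the random real model [1].

Finally we show that the covering hypothesis cannot be dropped from Theorem 2 (b).

THEOREM 5. *Assume Martin's axiom and $\mathfrak c>\aleph_1$. Then there is a convex operator on a space of dimension $\aleph_1$, over a suitable $\Omega$, no representation of which satisfies* (3).

PROOF. Let $\Omega=\{-1,1\}^{\omega_1}$ carry the completed coin-tossing measure. For each limit ordinal $\delta<\omega_1$, fix a strictly increasing sequence $\delta_n\uparrow\delta$. We use two known consequences of the hypothesis. First, $\Omega$ is not a union of $\aleph_1$ null sets [6]. Second, given any integers $r_{\delta n}$, there is $s:\omega_1\to\mathbb Z$ such that, for each $\delta$, we have $s(\delta_n)=r_{\delta n}$ for all but finitely many $n$. This is uniformization of ladder systems; see [3] and [5].

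Let $X$ have a basis consisting of vectors $u_\delta$, one for each limit $\delta$, and vectors $v_\alpha$, one for each ordinal $\alpha$ of the form $\delta_n$. Define
$$\psi_t(x)=\inf\Big\{\sum p_{\delta n\varepsilon}\,\varepsilon nt_\delta:\ x=\sum p_{\delta n\varepsilon}(u_\delta+\varepsilon v_{\delta_n}),\ p_{\delta n\varepsilon}\ge0\Big\},$$
where the sums are finite and $\varepsilon=\pm1$. For each $t$, take $s$ corresponding to $r_{\delta n}=nt_\delta$. The linear functional $\tau_t$ given by
$$\tau_t(v_\alpha)=s(\alpha),\qquad \tau_t(u_\delta)=-\max_n|s(\delta_n)-nt_\delta|$$
satisfies $\tau_t\le\psi_t$. Also $\psi_t(0)=0$, and $\psi_t(x)$ depends on only finitely many coordinates of $t$. Hence $F(x)(t)=\psi_t(x)$ defines a convex operator.

We claim that $F^{\sharp\sharp}(0)=-\infty$. Let $T\in L(X,S(\Omega))$ and $A=\{F^\sharp(T)<+\infty\}$. On $A$ we have
$$|Tv_{\delta_n}-nt_\delta|\le F^\sharp(T)-Tu_\delta ,$$
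so $n^{-1}Tv_{\delta_n}\to t_\delta$ a.e. on $A$. Each measurable function agrees a.e. with one depending on countably many coordinates. By a countable iteration, there is therefore a limit ordinal $\delta$ such that $1_A$ and all $Tv_\alpha$ with $\alpha<\delta$ depend only on coordinates below $\delta$, up to null sets. Then $t_\delta1_A$ is independent of $t_\delta$, and
$$\mu(A)=\int t_\delta\cdot t_\delta1_A\,d\mu=0 .$$
This proves the claim.

Suppose that a representation $f$ satisfies (3). Then almost every $f_t$ has no affine minorant. There are $\aleph_1$ vectors with rational coordinates. So we can fix $t$ such that $f_t$ has no affine minorant and agrees with $\psi_t$ at all these vectors.

Any $x\in X$ lies in a space $E_J$ spanned by finitely many pairs $u_\delta\pm v_{\delta_n}$. The function $f_t$ is finite at these vectors and at $0$, so its effective domain in $E_J$ has non-empty interior. On that interior $f_t$ is continuous, and therefore $f_t\ge\tau_t$ there. By convexity along segments from an interior point, the inequality extends to the whole effective domain in $E_J$. Thus $f_t\ge\tau_t$ on $X$, a contradiction. ∎
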